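\documentclass[a4paper,11pt,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsfonts}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\varepsilon}
\newcommand{\Om}{\Omega}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\A}{\mathcal A}
\newcommand{\HH}{\mathcal H^1}
\DeclareMathOperator{\sgn}{sgn}

\title[Piecewise constant images in dimension two]{Finite structure and exact solutions for the denoising of piecewise constant images in dimension two}
\author{Claude}
\date{Autonomous unpublished manuscript}

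\begin{document}

\begin{abstract}
We consider the isotropic total variation denoising problem with an $L^p$ fidelity term, $p\geq1$, for a planar piecewise constant image whose edges are piecewise analytic and form no cusps. We prove that the solution is piecewise analytic, has finitely many flat zones, and changes its structure only at finitely many values of the fidelity parameter, with bounds that depend on the edges alone. This fails for $C^\infty$ edges. For polygonal images, in particular for digital ones, and rational $p$, the solution is a semialgebraic function, and for algebraic data its level sets can be computed exactly in finitely many steps.
\end{abstract}

\maketitle

\section{Introduction}

A classical way of removing noise from an image $f$, defined on an open set $\Om$, is to replace it by a solution of
\begin{equation}\label{eq:pb}
\min_{u\in BV(\Om)}\G(u)\,,\qquad \G(u):=|Du|(\Om)+\lambda\int_\Om|u-f|^p\dd x\,,
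\end{equation}
where $\lambda>0$ and $p\geq1$. The case $p=2$ is the model of Rudin, Osher and Fatemi \cite{ROF}, and the case $p=1$ was studied by Chan and Esedo\=glu \cite{ChaEse}. We write $u^\lambda$ for the solution if $p>1$, and for the smallest solution if $p=1$.

Much of our understanding of the model comes from exact solutions. In the plane these are known for special data: radial images \cite{StrCha}, calibrable sets \cite{BelCasNov}, convex sets \cite{AltCasCha,DuvAujGou}, two equal discs or two squares \cite{All}, and two arbitrary discs \cite{CasNovPos}. The related prescribed curvature problem has been solved in Jordan domains without necks \cite{LeoSar}. For general data there are qualitative results on the jump set \cite{CasChaNov} and on the presence of flat zones, the so called staircasing \cite{ChaDuvPeyPoo,Jal}. To our knowledge, it was not known whether the number of flat zones is finite, even when $p=2$ and $f$ is constant on the pixels of a square grid.

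In dimension one the situation is much better. For piecewise constant $f$, Cristoferi \cite{Cri} reduces \eqref{eq:pb} to the minimization of a function of finitely many variables. For $p>1$ he shows that the structure of $u^\lambda$ changes only at finitely many critical values of $\lambda$, and that between them $u^\lambda$ is found by solving finitely many equations.

In this paper we prove that these three facts have counterparts in dimension two, although the solution is no longer piecewise constant. We fix a partition of $\Om\subset\R^2$ into regions $\Om_1,\dots,\Om_k$ by finitely many analytic edges, which may form corners and junctions but not cusps (Definition \ref{def:part}), and we take
\[
f=\sum_{i=1}^kf_i\,\chi_{\Om_i}\,,\qquad f_i\in\R\,.
\]
Our results are the following. The constants $N$ and $M$ depend only on the partition, and not on $\lambda$, $p$ or the values $f_i$.
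\begin{itemize}
\item Away from the edges, each level line of $u^\lambda$ consists of at most $N$ circular arcs. For a digital image, the number of arcs in each pixel is bounded by an absolute constant (Theorem \ref{thm:arcs}).
\item The function $u^\lambda$ has at most $M$ flat zones, and it is real analytic outside at most $M$ points and curves. There are at most $M$ critical values of $\lambda$. Between them, the flat zones and the discontinuity set move by an isotopy, and the heights of the flat zones are analytic in $\lambda$ and keep their order (Theorem \ref{thm:main}).
\item If the partition is polygonal and $p$ is rational, then $u^\lambda$ is a semialgebraic function (Corollary \ref{cor:alg}). For algebraic data, its level sets are computed exactly by a finite algorithm (Theorem \ref{thm:algo}).
\end{itemize}
Analyticity cannot be replaced by smoothness: a binary image with one $C^\infty$ edge can produce infinitely many flat zones for all large $\lambda$ (Proposition \ref{prop:smooth}).

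Let us describe the strategy. It is well known that the level sets of $u^\lambda$ minimize
\begin{equation}\label{eq:F}
\F_g(E):=P(E;\Om)-\sum_{i=1}^kg_i\,|E\cap\Om_i|
\end{equation}
for suitable $g\in\R^k$, so that in $\Om_i$ they are bounded by at most countably many arcs of curvature $g_i$. The difficulty is to bound the number of arcs. Regularity theory allows a level line to cross an edge infinitely often, and its estimates degenerate as $|g|\to\infty$. We use two arguments that do not depend on the size of $g$. Near a vertex we deform $E$ radially, in such a way that the area of each $E\cap\Om_i$ is an \emph{affine} function of the deformation parameter. Then $g$ disappears from the second variation, and we obtain a bound for the excess term of the classical monotonicity formula with no bound on the curvature (Lemma \ref{lem:vertex}). Along an edge of monotone curvature, we show that an oscillating level line is unstable with respect to sliding one of its crossing points (Lemma \ref{lem:lens}).

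Once the number of arcs is bounded, \eqref{eq:F} becomes an explicit finite dimensional problem, and the finiteness statements follow from the theory of o-minimal structures. For polygonal partitions the reduced energy is transcendental, but its gradient is algebraic. This gives a finite list of algebraic candidates for the level sets, whose energies can be compared by Baker's theorem on linear forms in logarithms.

The closest result we know of is due to {\L}asica, Moll and Mucha \cite{LasMolMuc}. They give a finite algorithm for the $\ell^1$-anisotropic total variation and data that are constant on rectangles. In that setting the solution is again constant on rectangles, which is false for \eqref{eq:pb}. Subanalytic geometry was applied to isoperimetric problems in \cite{GriNarPan}, and the use of Baker's theorem to compare lengths of chains of circular arcs comes from \cite{ChaYap}.

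For $p=1$, Chan and Esedo\=glu \cite{ChaEse} showed that the fidelity $\|u^\lambda-f\|_{L^1}$ jumps at most at countably many values of $\lambda$, and proposed to read the scales of the image from these jumps. We show that for our images there are only finitely many (Corollary \ref{cor:p1}).

The plan is as follows. Section 2 collects the known results that we use. In Section 3 we bound the number of arcs, and in Section 4 we derive the finite dimensional problem. Section 5 describes the dependence on $\lambda$. In Section 6 we treat polygonal images and give an example.

\section{Preliminaries}

Throughout, $\Om\subset\R^2$ is a bounded connected open set with Lipschitz boundary. We write $|E|$ for the area of $E$, $P(E;\Om)$ for its perimeter in $\Om$, and $a\wedge b:=a_1b_2-a_2b_1$. The curvature of an oriented curve is positive when the curve turns left. Segments are regarded as circular arcs of curvature zero.

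\begin{definition}\label{def:part}
An \emph{edge} is the image of an injective curve $\gamma:[0,\ell]\to\overline\Om$ with $|\gamma'|=1$, which is real analytic in a neighborhood of $[0,\ell]$ and whose relative interior lies either in $\Om$ or in $\partial\Om$. Its endpoints are called \emph{vertices}. A \emph{partition} is a finite family of edges, whose union $S$ contains $\partial\Om$, such that two edges meet only at common vertices and never leave a vertex in the same direction. Its \emph{regions} $\Om_1,\dots,\Om_k$ are the connected components of $\Om\setminus S$.

The partition is \emph{polygonal} if all the edges are segments, and it is a \emph{pixel grid} if it divides a rectangle into rows and columns of equal squares.
\end{definition}

We fix a partition, and identify vectors in $\R^k$ with functions that are constant on each region. After subdividing the edges, we may and do assume that \emph{the curvature of each edge is monotone}, possibly constant.

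The following is standard. See \cite[Theorems 21.8 and 28.1]{Mag} for the regularity and \cite[Section 17.3]{Mag} for the first variation. Arcs longer than a half circle are excluded by the second variation inequality $\int(\varphi'^2-g_i^2\varphi^2)\geq0$.

\begin{theorem}\label{thm:reg}
For every $g\in\R^k$ the functional $\F_g$ has minimizers among the subsets of $\Om$. Up to a null set, a minimizer $E$ is open, $\Sigma:=\partial E\cap\Om$ is a one dimensional $C^1$ submanifold with $E$ locally on one side of it, and $|D\chi_E|$ is the length measure of $\Sigma$. Orient $\Sigma$ so that $E$ lies on its left. Then each connected component of $\Sigma\cap\Om_i$ is an open circular arc of curvature $g_i$, at most a half circle, with two distinct endpoints on $S$.
\end{theorem}

We always use this representative, so that inclusions between minimizers that hold almost everywhere hold everywhere. The components of $\Sigma\setminus S$ will be called the \emph{arcs} of $E$.

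The link with \eqref{eq:pb} is also well known (see \cite{All,AltCasCha,Cha,ChaEse}). We include the proof, since we need $u^\lambda$ to be defined at every point. For $t\in\R$ let $g^t\in\R^k$ be given by
\[
g^t_i:=\lambda p\,\sgn(f_i-t)\,|f_i-t|^{p-1}\,,
\]
with $g_i^t:=0$ if $t=f_i$.

\begin{proposition}\label{prop:levels}
Each $\F_g$ has a smallest minimizer $E^-(g)$. The function
\begin{equation}\label{eq:u}
u^\lambda(x):=\sup\{\,t\,:\,x\in E^-(g^t)\,\}\,,\qquad x\in\Om\,,
\end{equation}
is the smallest solution of \eqref{eq:pb}, and the only one if $p>1$. If $p>1$, then for every $t$ we have $\{u^\lambda>t\}=E^-(g^t)$ up to a null set, and
\begin{equation}\label{eq:sandwich}
\{u^\lambda>t\}\subset E\subset\{u^\lambda\geq t\}\quad\text{for every minimizer $E$ of $\F_{g^t}$}\,.
\end{equation}
\end{proposition}

\begin{proof}
Let $g\geq g'$ and let $E$, $E'$ minimize $\F_g$, $\F_{g'}$. The submodularity of the perimeter gives
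\[
\F_g(E\cup E')+\F_{g'}(E\cap E')\leq\F_g(E)+\F_{g'}(E')-\int_{E'\setminus E}(g-g')\dd x\,.
\]
Hence $E\cap E'$ minimizes $\F_{g'}$, and $E'\subset E$ if $g_i>g_i'$ for all $i$. It follows that a minimizer of least area is the smallest one, that $E^-(g^t)$ is nonincreasing in $t$, and that \eqref{eq:sandwich} holds for $p>1$. Moreover, $E^-(g^t)=\Om$ for $t<\min f$ and $E^-(g^t)=\emptyset$ for $t>\max f$.

By truncation, solutions take values in $[\min f,\max f]$. For functions $v$ with this property, the coarea formula gives
\begin{equation}\label{eq:coarea}
\G(v)=\int_{\min f}^{\max f}\F_{g^t}(\{v>t\})\dd t+\lambda\int_\Om|f-\min f|^p\dd x\,.
\end{equation}
For all but countably many $t$, the sets $\{u^\lambda>t\}$ and $E^-(g^t)$ differ by a null set. So $u^\lambda$ is the smallest solution. If $p>1$, then $\G$ is strictly convex and $t\mapsto g^t$ is continuous. By lower semicontinuity, $\{u^\lambda>t\}=\bigcup_{s>t}E^-(g^s)$ then minimizes $\F_{g^t}$, and it is contained in $E^-(g^t)$.
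\end{proof}

We now recall some tame geometry. A subset of $\R^n$ is \emph{semialgebraic} if it is described by a finite formula made of polynomial inequalities, logical connectives and quantifiers over real variables. We call it \emph{definable} if the formula may also contain the exponential function, and restrictions to compact cubes of functions that are analytic near those cubes. A function is semialgebraic, or definable, if its graph is. For instance, $\arcsin$ and $(y,p)\mapsto y^p$, $y>0$, are definable.

\begin{theorem}[\cite{DriMil}, {\cite[Chapters 3 and 9]{Dri}}]\label{thm:omin}
Let $A_1,\dots,A_l\subset A\subset\R^m\times\R^n$ be definable, and let $A_y:=\{x:(y,x)\in A\}$.
\begin{itemize}
\item[(a)] Given a definable function on $A$, there is a finite cylindrical decomposition of $\R^{m+n}$ into analytic cells such that $A$ and each $A_j$ are unions of cells, and the function is analytic on each cell contained in $A$. In particular, the number of connected components of $A_y$ is bounded independently of $y$, and definable subsets of $\R$ are finite unions of points and intervals.
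\item[(b)] There is a finite partition of $\R^m$ into definable sets $B$ with the following property. For each $y_0\in B$ there are homeomorphisms $h_y:A_{y_0}\to A_y$, $y\in B$, with $h_y(x)$ continuous in $(y,x)$ and $h_{y_0}=\mathrm{id}$, that map each $(A_j)_{y_0}$ onto $(A_j)_y$.
\end{itemize}
\end{theorem}

Here \emph{cylindrical} means that the cells are built one coordinate at a time, as graphs of analytic functions over the previous cells and as open bands between consecutive graphs. Semialgebraic sets have decompositions into semialgebraic cells. If the coefficients are algebraic numbers, these decompositions can be computed, and quantifiers can be eliminated, by an algorithm \cite{BasPolRoy}.

Finally, we will use the following theorem of Baker.

\begin{theorem}[{\cite[Theorem 3.1]{Bak}}]\label{thm:baker}
Let $\alpha_1,\dots,\alpha_n\neq0$ and $\beta_0,\dots,\beta_n$ be complex algebraic numbers, and let $\Lambda:=\beta_0+\sum_j\beta_j\log\alpha_j$, with principal logarithms. There is $c>0$, computable from $n$ and from the degrees and heights of these numbers, such that either $\Lambda=0$ or $|\Lambda|>c$.
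\end{theorem}

\section{The general structure of the level sets}

The goal of this section is Theorem \ref{thm:arcs}, on which the rest of the paper relies. We fix $g\in\R^k$ and a minimizer $E$ of $\F_g$. We denote by $\tau$ the unit tangent to $\Sigma$ and by $\nu$ the outer normal to $E$. \emph{All constants depend only on the partition.} Notice that $\Om\setminus\overline E$ minimizes $\F_{-g}$, and has the same arcs as $E$ with the opposite orientation.

We begin with two comparison estimates.

\begin{lemma}\label{lem:basic}
We have $\HH(\Sigma)\leq\HH(S)$, and each point is an endpoint of at most six arcs.
\end{lemma}

\begin{proof}
The union of the regions where $g_i>0$ maximizes $\int_Eg$ and has perimeter at most $\HH(S)$. This gives the first claim. Comparing $E$ with $E\setminus B_r(x)$, we get
\[
\HH(\Sigma\cap B_r(x))\leq2\pi r+\pi r^2\max_i|g_i|\,.
\]
Seven arcs ending at $x$ would make the left hand side at least $7r$ for all small $r$.
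\end{proof}

The next estimate controls how much $\Sigma$ can turn around a vertex.

\begin{lemma}\label{lem:vertex}
There are constants $0<r_0<r_1$ and $C$ such that, for every vertex $v$,
\[
\int_{\Sigma\cap B_{r_0}(v)}\frac{((x-v)\cdot\nu)^2}{|x-v|^3}\dd\HH\leq C\,\HH(\Sigma\cap B_{r_1}(v))\,.
\]
\end{lemma}

\begin{proof}
We assume $v=0$ and identify $\R^2$ with $\mathbb C$.

\emph{Step 1: straightening of the edges.} Near $0$, the edges that leave $0$ have polar equations $\vartheta=\vartheta_j(r)$. The functions $\vartheta_j$ are smooth up to $r=0$, and the numbers $\vartheta_j(0)$ are distinct modulo $2\pi$. Take smooth $2\pi$-periodic functions $b_j$ with $b_j(\vartheta_l(0))=\delta_{jl}$, and set
\begin{align*}
\Theta(r,\varphi)&:=\varphi+\sum_jb_j(\varphi)\bigl(\vartheta_j(r)-\vartheta_j(0)\bigr)\,,\\
\rho(r,\varphi)&:=r\Bigl(2\int_0^1s\,\partial_\varphi\Theta(rs,\varphi)\dd s\Bigr)^{1/2}.
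\end{align*}
For small $r\geq0$ these functions are smooth, $\Theta=\varphi+O(r)$, $\rho=r+O(r^2)$, and $\rho\,\partial_r\rho=r\,\partial_\varphi\Theta$. Therefore, for some $R>0$, the formula
\[
\Psi\bigl(\rho(r,\varphi)e^{i\varphi}\bigr):=re^{i\Theta(r,\varphi)}
\]
defines an area preserving $C^1$ diffeomorphism of $B_{2R}$ onto a neighborhood of $0$. The matrix $A(\rho,\varphi):=D\Psi(\rho e^{i\varphi})$ is smooth in $(\rho,\varphi)$ up to $\rho=0$, and $A(0,\varphi)=I$. The set $\Psi^{-1}(S)$ is a union of radii, so the preimages of $\Om$ and of the regions are unions of sectors.

In Steps 2 and 3 we work on $\widetilde\Sigma:=\Psi^{-1}(\Sigma)\cap B_R$. We write $\tau$ for its unit tangent, and $\rho:=|x|$, $e:=x/\rho$, $q:=(e\cdot\tau)^2$.

\emph{Step 2: a stability inequality that does not contain $g$.} Let $\zeta:[0,\infty)\to\R$ be smooth, constant near $0$, and zero on $[R,\infty)$. For small $|\e|$ let
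\[
\Phi_\e(x):=\mu(\rho)\,x\,,\qquad\mu:=\sqrt{1+2\e\zeta}\,.
\]
The map $\Psi\circ\Phi_\e\circ\Psi^{-1}$, extended by the identity, is a $C^1$ diffeomorphism of the plane that maps $\Om$ and each region onto itself. Let $E_\e$ be the image of $E$. Since $\Psi$ preserves areas and
\[
\det D\Phi_\e=\mu^2+\rho\mu\mu'=1+\e(2\zeta+\rho\zeta')\,,
\]
each $|E_\e\cap\Om_i|$ is an affine function of $\e$. By minimality, the second derivative of $P(E_\e;\Om)$ at $\e=0$ is therefore nonnegative.

Up to an additive constant, $P(E_\e;\Om)$ is the integral over $\widetilde\Sigma$ of
\begin{equation}\label{eq:integrand}
\bigl|A(y\rho,\varphi)\bigl(y\tau+z(e\cdot\tau)e\bigr)\bigr|\,,
\end{equation}
where
\begin{align*}
y&:=\mu=1+\e\zeta-\tfrac12\e^2\zeta^2+O(\e^3)\,,\\
z&:=\rho\mu'=\e\rho\zeta'-\e^2\rho\zeta\zeta'+O(\e^3)\,.
\end{align*}
If $A$ is replaced by $I$, the square of \eqref{eq:integrand} is
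\[
y^2+(2yz+z^2)q=1+2\e(\zeta+\rho\zeta'q)+\e^2\rho^2\zeta'^2q+O(\e^3)\,,
\]
so the second derivative of \eqref{eq:integrand} at $\e=0$ is $\rho^2\zeta'^2q-(\zeta+\rho\zeta'q)^2$. In general, \eqref{eq:integrand} is a smooth function of $(\rho,\varphi,\tau,y,z)$ for $(y,z)$ near $(1,0)$, and $A=I$ at $\rho=0$. Its first and second derivatives in $(y,z)$ thus differ by $O(\rho)$ from those of the case $A=I$. We conclude that
\begin{equation}\label{eq:stab}
\int_{\widetilde\Sigma}\bigl[(\zeta+\rho\zeta'q)^2-\rho^2\zeta'^2q\bigr]\dd\HH
\leq C\int_{\widetilde\Sigma}\rho\,(\zeta^2+\rho^2\zeta'^2)\dd\HH\,.
\end{equation}

\emph{Step 3: choice of $\zeta$.} Let $\chi$ be a smooth cutoff function, equal to $1$ on $[0,R/2]$ and to $0$ near $[R,\infty)$, with $0\leq\chi\leq1$ and $|\chi'|\leq3/R$. For all but countably many $\rho_0\in(0,R/2)$ we have $\HH(\widetilde\Sigma\cap\partial B_{\rho_0})=0$. By mollification and dominated convergence, we can then use
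\[
\zeta(\rho):=\chi(\rho)\max\{\rho,\rho_0\}^{-1/2}
\]
in \eqref{eq:stab}. The integrand on the right is bounded independently of $\rho_0$. The integrand on the left is nonnegative for $\rho<\rho_0$, it is at least $-25/R$ for $\rho\geq R/2$, and for $\rho_0<\rho<R/2$ it equals
\[
\frac{(1-q/2)^2-q/4}{\rho}=\frac{(1-q)(1-q/4)}{\rho}\geq\frac34\,\frac{1-q}{\rho}\,.
\]
Letting $\rho_0\to0$, we obtain
\[
\int_{\widetilde\Sigma\cap B_{R/2}}\frac{1-q}{\rho}\dd\HH\leq C\,\HH(\widetilde\Sigma)\,.
\]
Now $\sqrt{1-q}$ is the sine of the angle between $x$ and $\tau$. This angle differs by $O(\rho)$ from the one between $\Psi(x)$ and $A\tau$. Hence the integrand in the statement, at the point $\Psi(x)$, is at most $C(1-q)/\rho+C$. The claim follows by a change of variables.
\end{proof}

An arc that turns around the vertex by a definite angle contributes a definite amount to this integral, whatever its size.

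\begin{lemma}\label{lem:sweep}
Let $\sigma$ be a circular arc with $0\notin\overline\sigma$, whose endpoints are seen from $0$ under an angle at least $\alpha\in(0,\pi]$. Then
\[
\int_\sigma\frac{(x\cdot\nu)^2}{|x|^3}\dd\HH\geq\frac{\alpha-\sin\alpha}2\,.
\]
\end{lemma}

\begin{proof}
Let $\kappa$ be the curvature of $\sigma$, let $\nu$ be the normal on its right, and write $e:=x/|x|=(\cos\vartheta,\sin\vartheta)$. The vector $b:=\nu-\kappa x$ is constant along $\sigma$. After a rotation we may assume $b=(|b|,0)$. Since $e\wedge\nu=e\wedge b$, we have
\[
(e\cdot\nu)^2=Q(\vartheta):=1-|b|^2\sin^2\vartheta\,.
\]
Along $\sigma$ we have $|\mathrm d\vartheta|=|e\cdot\nu|\,|x|^{-1}\dd\HH$, and $\vartheta$ covers an interval $I$ of length $\alpha$, on which $0\leq Q\leq1$. So the integral equals $\int_\sigma\sqrt Q\,|\mathrm d\vartheta|$, which is at least $\int_IQ$.

If $|b|\leq1$, then $Q\geq\cos^2\vartheta$. If $|b|>1$, let $\beta:=\arcsin(1/|b|)$. Up to a multiple of $\pi$ we have $I\subset[-\beta,\beta]$, and on $I$
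\[
Q\geq\sin^2\beta-\sin^2\vartheta\geq\sin^2(\beta-|\vartheta|)\geq\sin^2\operatorname{dist}(\vartheta,\partial I)\,.
\]
In both cases $\int_IQ\geq(\alpha-\sin\alpha)/2$.
\end{proof}

We turn to the short arcs that return to the edge from which they start. Let $\eta:=\pi/6$. Fix $\delta>0$ so small that every edge has diameter larger than $2\delta$, and that the tangent direction of an edge varies by less than $\eta$ between any two of its points at distance less than $\delta$.

\begin{definition}
A \emph{lens} is an arc of $E$ of length less than $\delta$, whose endpoints both lie in the relative interior of the same edge.
\end{definition}

Let $\gamma$ parametrize an edge, with curvature $K$, and let $s_1<s_2$ be such that $d:=|\gamma(s_2)-\gamma(s_1)|<\delta$. Choose positively oriented orthonormal coordinates with $\gamma(s_1)=(0,0)$ and $\gamma(s_2)=(d,0)$. Then $\gamma([s_1,s_2])$ is the graph of a function $w$ with $w(0)=w(d)=0$ and $|w'|<\tan\eta$. The derivative of $m:=w'/\sqrt{1+w'^2}$ is the curvature of the edge. A lens $\sigma$ with these endpoints is the graph over $(0,d)$ of a function $w_\sigma$. The corresponding function $m_\sigma$ is affine, and $w_\sigma-w$ has no zero in $(0,d)$.

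\begin{lemma}\label{lem:bdry}
No lens has its endpoints on $\partial\Om$.
\end{lemma}

\begin{proof}
Let $\sigma\subset\Om_i$ be such a lens, of length $L$, and let $D$ be the open set between the graphs of $w$ and $w_\sigma$. The other edges do not meet $\partial D$ and are too large to lie in $D$. The two remaining parts of $\gamma$ do not meet $\partial D$ and start outside $\overline D$. Hence $D\subset\Om_i$.

Passing to the complement of $E$ if necessary, we assume $g_i\geq0$. Adding $D$ to $E$ does not decrease $\int_Eg$. It decreases the perimeter in $\Om$, unless $\Sigma\cap D=\emptyset$ and $E$ lies on the same side of $\sigma$ as $D$. Thus $D\subset E$, and
\[
0\leq\F_g(E\setminus D)-\F_g(E)=-L+g_i|D|\,.
\]
As $\sigma$ is at most a half circle, the circular segment that it bounds lies in the corresponding circular sector, and so $g_i\int_0^d|w_\sigma|\leq L/2$. As $g_id\leq2$, we also have $g_i\int_0^d|w|\leq g_id^2\tan\eta/4<L/2$. Hence $g_i|D|<L$, a contradiction.
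\end{proof}

\begin{lemma}\label{lem:lens}
Every lens shares an endpoint, lying in $\Om$, with an arc that is not a lens.
\end{lemma}

\begin{proof}
Let $\sigma_1$ be a lens with endpoints on the edge $\gamma$. By Lemma \ref{lem:bdry} they lie in $\Om$. After a reflection of the plane, we may assume that $K$ is nondecreasing. This property is preserved if the orientation of $\gamma$ is reversed, so we may also assume that $\sigma_1$ lies on the left of $\gamma$, that is, $w_{\sigma_1}>w$. Call its endpoints $a=\gamma(s_a)$ and $x=\gamma(s_0)$, with $s_a<s_0$. Passing to the complement of $E$ if necessary, we assume that $\sigma_1$ is oriented from $a$ to $x$.

\emph{Step 1: two inequalities for the edge.} For $s_1<s_2$, $d$ and $m$ as above, we claim that
\begin{equation}\label{eq:spiral}
\frac{2m(d)}d\leq K(s_2)\,,\qquad-\frac{2m(0)}d\geq K(s_1)\,.
\end{equation}
Indeed, $m(\xi)\geq m(d)-K(s_2)(d-\xi)$ and $m(\xi)\geq m(0)+K(s_1)\xi$. If one of the inequalities \eqref{eq:spiral} failed, we would get $m(\xi)+m(d-\xi)>0$, and hence $w'(\xi)+w'(d-\xi)>0$, for all $\xi\in[0,d]$. This contradicts $w(0)=w(d)$.

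\emph{Step 2: $\Sigma$ crosses the edge transversally at $x$.} The function $m-m_{\sigma_1}$ is convex. It is nonpositive at $0$, because $w_{\sigma_1}-w$ vanishes at $0$ and is positive in $(0,d)$. If it were nonpositive at $d$ too, then $w_{\sigma_1}-w$ would be nondecreasing, which is impossible. Hence $m(d)>m_{\sigma_1}(d)$.

Let $\omega_1\in(-\eta,\eta)$ and $\theta_1\in[-\pi/2,\pi/2]$ be the signed angles from the chord $x-a$ to $\gamma'(s_0)$ and to $\tau(x)$, respectively. We have shown that
\[
\beta:=\omega_1-\theta_1\in(0,\pi/2+\eta)\,.
\]
So the $C^1$ curve $\Sigma$ is transversal to the edge at $x$, and it continues with an arc $\sigma_2$, from $x$ to some point $b$. We will show that $\sigma_2$ is not a lens.

\emph{Step 3: sliding the crossing point.} Let $\kappa_1,\kappa_2$ be the curvatures of $\sigma_1,\sigma_2$, and fix $a'\in\sigma_1$ and $b'\in\sigma_2$. For $s$ close to $s_0$, replace the part of $\Sigma$ between $a'$ and $b'$ by the arc of curvature $\kappa_1$ from $a'$ to $\gamma(s)$, followed by the arc of curvature $\kappa_2$ from $\gamma(s)$ to $b'$. For $s=s_0$ both are strictly less than half circles, so they depend smoothly on $s$. By transversality they stay in their regions, and they do not meet the rest of $\Sigma$. Let $J(s)$ be the energy of the resulting set.

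Let $\psi(s)$, $\alpha_1(s)$ and $\alpha_2(s)$ be the direction angles, at $\gamma(s)$, of the edge and of the two new arcs. Since each arc has the curvature prescribed in its region, only the endpoint terms survive in the first variation:
\[
J'(s)=\cos(\psi-\alpha_1)-\cos(\psi-\alpha_2)\,.
\]
At $s_0$ both angles equal $\beta$. Hence $0\leq J''(s_0)=(\alpha_1'-\alpha_2')\sin\beta$, and $\alpha_1'(s_0)\geq\alpha_2'(s_0)$.

Write $\gamma(s)-a'=d_1e^{i\varphi_1}$ and $b'-\gamma(s)=d_2e^{i\varphi_2}$, and set $\theta_j:=\arcsin(\kappa_jd_j/2)$ and $\omega_j:=\psi-\varphi_j$. For $a'=a$ and $s=s_0$ this agrees with the notation of Step 2. We have $\alpha_1=\varphi_1+\theta_1$, $\alpha_2=\varphi_2-\theta_2$, $\theta_j'=d_j'\tan\theta_j/d_j$, and
\[
d_1'=\cos\omega_1\,,\quad d_1\varphi_1'=\sin\omega_1\,,\quad d_2'=-\cos\omega_2\,,\quad d_2\varphi_2'=-\sin\omega_2\,.
\]
Therefore, at $s=s_0$,
\begin{equation}\label{eq:cross}
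\frac{\sin\omega_1+\tan\theta_1\cos\omega_1}{d_1}\geq\frac{-\sin\omega_2+\tan\theta_2\cos\omega_2}{d_2}\,.
\end{equation}

\emph{Step 4: conclusion.} Suppose that $\sigma_2$ is a lens, so that $b=\gamma(s_b)$ for some $s_b\neq s_0$. Let $a'\to a$ and $b'\to b$. The limits of $\cos\omega_1$ and $\cos\omega_2$ are not zero, so \eqref{eq:cross} holds in the limit, with $\tan(\pm\pi/2)=\pm\infty$. Moreover, $\beta=\omega_2+\theta_2$ modulo $2\pi$.

If $s_b>s_0$, we can take $|\omega_2|<\eta$, and then $\beta=\omega_2+\theta_2$. As $\beta>0$, we have $\theta_1<\omega_1$ and $\theta_2>-\omega_2$. So the left hand side of \eqref{eq:cross} is strictly smaller than $2\sin\omega_1/d_1$, and the right hand side is strictly larger than $-2\sin\omega_2/d_2$. But by \eqref{eq:spiral}
\[
\frac{2\sin\omega_1}{d_1}\leq K(s_0)\leq-\frac{2\sin\omega_2}{d_2}\,,
\]
a contradiction.

If $s_b<s_0$, we can take $\omega_2=\pi+\omega$ with $|\omega|<\eta$, and then $\beta=\pi+\omega+\theta_2$. Thus $|\beta-\pi/2|<\eta$, and both $\theta_1$ and $\theta_2$ are smaller than $-\pi/2+2\eta=-\eta$. The left hand side of \eqref{eq:cross} has the sign of $\tan\omega_1+\tan\theta_1<0$, and the right hand side has the sign of $\tan\omega-\tan\theta_2>0$. This is again a contradiction.
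\end{proof}

We can now count the arcs.

\begin{theorem}\label{thm:arcs}
There is an integer $N$, depending only on the partition, such that for every $g\in\R^k$ every minimizer of $\F_g$ has at most $N$ arcs. For a pixel grid, the number of arcs in each pixel is bounded by an absolute constant.
\end{theorem}

\begin{proof}
Decrease $r_0$, and choose $\alpha>0$, so that for each vertex $v$ the following holds: the disc $B_{r_0}(v)$ meets only the edges that leave $v$, and points of $B_{r_0}(v)\setminus\{v\}$ on different edges are seen from $v$ under an angle at least $\alpha$. Then take $\delta<r_0/2$ so small that any two points on different edges, at distance less than $\delta$, lie in $B_{r_0/2}(v)$ for some vertex $v$. This is possible because edges meet only at vertices.

Let $V$ be the number of vertices. By Lemma \ref{lem:basic}, at most $\HH(S)/\delta$ arcs have length at least $\delta$, and at most $6V$ arcs end at a vertex. Any other arc that is not a lens joins two different edges inside some $B_{r_0}(v)$. By Lemmas \ref{lem:vertex} and \ref{lem:sweep}, there are at most $2CV\HH(S)/(\alpha-\sin\alpha)$ such arcs. Finally, a point of $\Om$ is an endpoint of at most two arcs. By Lemma \ref{lem:lens}, the number of lenses is then at most twice the number of the other arcs.

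For a pixel grid we may assume that the pixels have side $1$, since a dilation only rescales $g$. Then $r_0$, $r_1$, $C$, $\alpha$ and $\delta$ are absolute constants. For each pixel $Q$, comparison with $E\cup Q$ or with $E\setminus Q$, according to the sign of $g$ in $Q$, gives $\HH(\Sigma\cap\overline Q)\leq4$. The count above then bounds, by an absolute constant, the number of arcs in $Q$ that are not lenses. Each lens in $Q$ shares an endpoint with such an arc in $Q$ or in an adjacent pixel.
\end{proof}

\begin{remark}\label{rem:N}
For a polygonal partition $\Psi$ is the identity, and the right hand side of \eqref{eq:stab} can be replaced by zero. The constant $N$ is then explicit in terms of the lengths, distances and angles of the partition.
\end{remark}

\section{Reduction to a finite dimensional problem}

By Theorem \ref{thm:arcs}, a minimizer is determined by the positions of at most $2N$ points on the edges, together with some combinatorial information. Here we write the energy in these terms.

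\begin{definition}
A \emph{pattern} consists of the following data:
\begin{itemize}
\item for each edge, a number of \emph{marked points}, at most $2N$ in total, which are to be placed in increasing order in its relative interior and cut it into \emph{pieces};
\item at most $N$ triples $(a,b,i)$, where $a\neq b$ are marked points or vertices and $1\leq i\leq k$;
\item a label $0$ or $1$ for each of the two sides of each piece, equal to $0$ for the sides that face the exterior of $\Om$.
\end{itemize}
\end{definition}

There are finitely many patterns. For a given pattern, the vector $s$ of the arclength coordinates of the marked points ranges over an open convex polytope $U$, which is a single point if there are no marked points. Given $s\in U$ and $g\in\R^k$, a triple $(a,b,i)$ with $|g_i|\,|a-b|\leq2$ represents the open arc of curvature $g_i$ from $a$ to $b$ that is at most a half circle. We label its left side $1$ and its right side $0$. Let $X$ be the union of $S$ and of these arcs.

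\begin{definition}
The pair $(s,g)$ is \emph{admissible} if all the arcs exist, are pairwise disjoint and lie in their regions $\Om_i$, and if some union $E(s,g)$ of connected components of $\Om\setminus X$ is adjacent exactly to the sides labeled $1$. We denote by $\A$ the set of admissible pairs, and by $\widehat E(s,g)$ the interior of the closure of $E(s,g)$ in $\Om$.
\end{definition}

For a piece $e$, oriented as its edge, let $c_e:=1$ if $e$ is not contained in $\partial\Om$ and its two labels differ, and $c_e:=0$ otherwise. Let $g_e$ be the product of the label and of the value of $g$ on its left side, minus the same product on its right side. Define
\begin{align}
G(s,g):={}&\sum_{(a,b,i)}\Bigl[W(g_i,|a-b|)-\frac{g_i}2\,a\wedge b\Bigr]\nonumber\\
&+\sum_e\Bigl[c_e\HH(e)-\frac{g_e}2\int_ex\wedge\mathrm dx\Bigr]\,,\label{eq:G}
\end{align}
where $W(\kappa,d):=\int_0^d(1-\kappa^2r^2/4)_+^{1/2}\dd r$. Thus $W(0,d)=d$, while
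\begin{equation}\label{eq:W}
W(\kappa,d)=\frac d2\sqrt{1-\frac{\kappa^2d^2}4}+\frac1{|\kappa|}\arcsin\frac{|\kappa|d}2\qquad\text{if }0<|\kappa|d\leq2\,.
\end{equation}

\begin{proposition}\label{prop:red}
For each pattern, the function $G$ and the sets
\[
\A\qquad\text{and}\qquad\{\,(x,s,g)\,:\,(s,g)\in\A\,,\ x\in\widehat E(s,g)\,\}
\]
are definable. The two sets are semialgebraic if the partition is polygonal. The minimizers of $\F_g$ are exactly the sets $\widehat E(s,g)$ for which $G(s,g)$ is minimal among all patterns and all $s$ with $(s,g)\in\A$.
\end{proposition}

\begin{proof}
Say that $x\in\Om\setminus X$ \emph{sees} a side of a piece or of an arc if some segment from $x$ meets $X$ only at its other endpoint, and this endpoint is a relatively interior point of that piece or arc, reached transversally from that side. The set of points that see a given side is open, and it contains the points next to that side. Every $x$ sees some side, because only finitely many half lines from $x$ are tangent to $X$ or contain a vertex or a marked point. Therefore $E(s,g)$ exists if and only if no point sees both labels, and in this case it is the set of points that see the label $1$. All these conditions, and the passage to $\widehat E(s,g)$, are expressed by formulas that involve only polynomials and the parametrizations of the edges. The function $G$ is definable, since $\arcsin$ is definable and the primitives of $\gamma\wedge\gamma'$ are analytic.

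Next, $G(s,g)=\F_g(E(s,g))$ on $\A$. Indeed, the perimeter is the total length of the arcs and of the pieces with $c_e=1$, and $|E(s,g)\cap\Om_i|$ is the integral of $\frac12x\wedge\mathrm dx$ over the oriented boundary of this set. An arc from $a$ to $b$ with curvature $\kappa\neq0$ and half opening angle $\theta$ has length $2\theta/|\kappa|$, and its contribution to that integral is
\[
\frac12\,a\wedge b+\sgn(\kappa)\,\frac{\theta-\sin\theta\cos\theta}{\kappa^2}\,.
\]
Since $\sin\theta=|\kappa|\,|a-b|/2$, we get \eqref{eq:G} from \eqref{eq:W}. The case $\kappa=0$ is immediate.

Finally, by Theorem \ref{thm:arcs} every minimizer is of the form $\widehat E(s,g)$: it suffices to mark those endpoints of its arcs that are not vertices.
\end{proof}

\begin{corollary}\label{cor:def}
The functions $g\mapsto\min\F_g$ and $(p,f,\lambda,x)\mapsto u^\lambda(x)$ are definable.
\end{corollary}

\begin{proof}
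The first claim follows from Proposition \ref{prop:red}. Moreover, $x\in E^-(g)$ if and only if $x\in\widehat E(s,g)$ for every pattern and every $s$ with $(s,g)\in\A$ and $G(s,g)=\min\F_g$. This is a definable condition on $(x,g)$. Since $g^t$ is a definable function of $(p,f,\lambda,t)$, the second claim follows from \eqref{eq:u}.
\end{proof}

\section{The behavior of the solution as $\lambda$ varies}

We are ready to prove our main structure result. A \emph{flat zone} of $u^\lambda$ is a connected component of the open set where $u^\lambda$ is locally constant, and its \emph{height} is the value of $u^\lambda$ on it. The sets $\{u^\lambda>f\}$ and $\{u^\lambda<f\}$ are understood as subsets of $\Om\setminus S$.

\begin{theorem}\label{thm:main}
There is an integer $M$, depending only on the partition, such that the following holds for every $p\geq1$ and every $f\in\R^k$.

For every $\lambda>0$, the function $u^\lambda$ has at most $M$ flat zones, and it is real analytic outside a relatively closed set $Y^\lambda\subset\Om$ made of at most $M$ points and analytic curves.

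Moreover, there are values $0=\lambda_0<\lambda_1<\dots<\lambda_n<\lambda_{n+1}=\infty$, with $n\leq M$, such that for each interval $I=(\lambda_j,\lambda_{j+1})$ and each $\mu\in I$:
\begin{itemize}
\item[(i)] the set $\{(x,\lambda):\lambda\in I,\ x\in\Om\setminus Y^\lambda\}$ is open, and $u^\lambda(x)$ is analytic in $(x,\lambda)$ on it;
\item[(ii)] there is a continuous family $(h_\lambda)_{\lambda\in I}$ of homeomorphisms of $\overline\Om$, with $h_\mu=\mathrm{id}$, that preserve each region and each edge, and map $Y^\mu$, the flat zones of $u^\mu$, its discontinuity set, and the sets $\{u^\mu>f\}$ and $\{u^\mu<f\}$ onto the corresponding sets for $u^\lambda$;
\item[(iii)] for each flat zone $Z$ of $u^\mu$, the height of $h_\lambda(Z)$ is an analytic function of $\lambda\in I$. The difference between two such heights, or between a height and a value $f_i$, either vanishes identically or never vanishes in $I$.
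\end{itemize}
\end{theorem}

\begin{proof}
Let $\mathcal P:=[1,\infty)\times\R^k\times(0,\infty)$ be the space of the parameters $(p,f,\lambda)$, in this order. All the decompositions below are made over the whole of $\mathcal P$, so they depend only on the partition.

\emph{Step 1.} By Corollary \ref{cor:def} and Theorem \ref{thm:omin}(a), the set $\mathcal P\times\Om$ is a finite union of cells of a cylindrical decomposition, on each of which the solution is analytic. Let $Y$ be the union of those among these cells whose fibers over $\mathcal P$ are points or curves, and let $Y^\lambda$ be the fiber of $Y$. The fibers of the other cells are open, so $Y^\lambda$ has the required properties.

The set of all $(p,f,\lambda,x)$ such that $u^\lambda$ is constant near $x$ is definable. Hence the number of components of its fibers, which are the flat zones, is bounded.

\emph{Step 2.} The set $H\subset\mathcal P\times\R$ of all $(p,f,\lambda,t)$ such that $t$ is the height of a flat zone is definable and has finite fibers. Apply Theorem \ref{thm:omin}(a) to $H$ and to the sets $\{t=f_i\}$. Over each cell of the induced decomposition of $\mathcal P$, the set $H$ is a union of disjoint graphs of analytic functions, and each graph is either contained in $\{t=f_i\}$ or disjoint from it.

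Next, apply Theorem \ref{thm:omin}(b) to $A=\mathcal P\times\overline\Om$ and to the finitely many definable families listed in (ii), the flat zones being represented by their union. Take a cylindrical decomposition of $\mathcal P$ that refines the resulting partition and the two decompositions of $\mathcal P$ already obtained. A half line $\{(p,f)\}\times(0,\infty)$ meets each of its cells in the empty set, in a point, or in an open interval. Let $\lambda_1,\dots,\lambda_n$ be the points. Their number is at most the number of cells.

\emph{Step 3.} Property (ii) holds by construction. Over $\{(p,f)\}\times I$, the cells of Step 1 that are not contained in $Y$ are open subsets of $I\times\Om$, which gives (i). To prove (iii), take $x\in Z\setminus Y^\mu$. By (i) and (ii), the height $u^\lambda(h_\lambda(x))$ of $h_\lambda(Z)$ is continuous in $\lambda\in I$. Hence it coincides with one of the analytic functions of Step 2.
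\end{proof}

For $p=1$ we can also describe the failure of uniqueness.

\begin{corollary}\label{cor:p1}
Let $p=1$. There is $M$, depending only on the partition, such that the following holds for every $f\in\R^k$. Except for at most $M$ values of $\lambda$, all the solutions $u$ of \eqref{eq:pb} have the same fidelity $\|u-f\|_{L^1}$ and the same total variation, and both are analytic functions of $\lambda$. The set of the values of $\lambda$ for which the solution is not unique is a union of at most $M$ points and intervals.
\end{corollary}

\begin{proof}
Let $\mathcal M(\lambda)$ be the minimum in \eqref{eq:pb}. The vector $g^t$ is constant between consecutive values of $f$, so the integral in \eqref{eq:coarea} is a finite sum. By Corollary \ref{cor:def}, $\mathcal M$ is a definable function of $(f,\lambda)$. Hence it is analytic in $\lambda$ outside a bounded number of points. If $u$ is a solution for $\lambda$, then
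\[
\mathcal M(\mu)\leq|Du|(\Om)+\mu\|u-f\|_{L^1}\qquad\text{for all }\mu>0\,,
\]
with equality at $\mu=\lambda$. Wherever $\mathcal M$ is differentiable we thus have $\|u-f\|_{L^1}=\mathcal M'(\lambda)$ and $|Du|(\Om)=\mathcal M(\lambda)-\lambda\mathcal M'(\lambda)$.

The largest solution is the opposite of the smallest solution for $-f$, so it is definable too. By Theorem \ref{thm:omin}(a), a definable set is null if and only if it has empty interior. Hence uniqueness fails exactly when the two extremal solutions differ on a set with nonempty interior, which is a definable condition on $(f,\lambda)$.
\end{proof}

\begin{remark}
It is suggested in \cite[Section 4]{Cri} that, in dimension one, uniqueness should fail only at finitely many values of $\lambda$. Intervals cannot be excluded, in any dimension: if $f$ equals $0$ and $1$ on the two halves of a box, every constant in $[0,1]$ is a solution for all small $\lambda$. Corollary \ref{cor:p1} shows that, in the plane, the suggestion is correct for solutions that differ in fidelity.
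\end{remark}

We now show that the analyticity of the edges is needed. Notice that it played no role in Proposition \ref{prop:levels}.

\begin{proposition}\label{prop:smooth}
There is a Jordan domain $D$ of class $C^\infty$, compactly contained in a square $\Om$, such that for $f=\chi_D$, $p=2$ and all large $\lambda$ the function $u^\lambda$ has infinitely many flat zones.
\end{proposition}

\begin{proof}
Take a smooth Jordan domain $D=\{|x_2|<w(x_1)\}$ that contains a disc of radius $5$, with $w$ nondecreasing for $x_1\leq0$ and nonincreasing for $x_1\geq0$. We require that, for infinitely many distinct numbers $r_n\in(1,2)$, the set $\{x_1>0:w(x_1)=r_n\}$ is an interval $[a_n,b_n]$ with $a_n<b_n$, and that $w>0$ and $|w''|\leq1/2$ on $[a_n-2,b_n+2]$. The last conditions are achieved by a horizontal stretching. They imply that $B_{r_n}((\xi,0))\subset D$ for all $\xi\in[a_n,b_n]$.

Let $z\in C_c^\infty(\Om;\R^2)$ extend the outer normal to $D$, with $|z|\leq1$, and let $C_0:=\|\operatorname{div}z\|_\infty$. For every $E$ we have
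\[
P(E\cup D;\Om)\geq\int_{E\cup D}\operatorname{div}z\dd x\geq P(D)-C_0|E\setminus D|\,,
\]
and so, by submodularity, $P(E\cap D)\leq P(E;\Om)+C_0|E\setminus D|$. Let $2\lambda>C_0+1$ and $t_n:=1-1/(2\lambda r_n)$. Then $g^{t_n}=1/r_n$ in $D$ and $g^{t_n}<-C_0$ outside $D$. Hence the minimizers of $\F_{g^{t_n}}$ are those of $P(E)-|E|/r_n$ among the subsets of $D$.

The Cheeger constant of $D$ is at most $2/5<1/r_n$. Moreover, $D$ has no necks: two equal discs in $D$ can be moved onto each other inside $D$, by moving them vertically to the axis and then horizontally. Under these conditions, \cite[Theorem 2.3]{LeoSar} states that the union of all the discs of radius $r_n$ contained in $D$ is a minimizer. Its part in $\{x_1>a_n\}$ is the rectangle $(a_n,b_n]\times(-r_n,r_n)$, capped by a half disc. If we shorten the rectangle by $\ell$ and move the cap back, the energy changes by $-2\ell+2r_n\ell/r_n=0$. So we have two minimizers whose difference contains an open set. By \eqref{eq:sandwich}, $u^\lambda=t_n$ on this set, and the numbers $t_n$ are distinct.
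\end{proof}

\section{A method for finding the solution for polygonal images}

In this section the partition is polygonal. We first show that the level sets can be chosen from a finite list of algebraic formulas, which is the same for all $f$, $p$ and $\lambda$.

\begin{theorem}\label{thm:list}
There are finitely many patterns, indexed by $j$ and possibly repeated, with semialgebraic sets $V_j\subset\R^k$ and semialgebraic maps $s_j$ on $V_j$, such that $(s_j(g),g)$ is admissible for all $g\in V_j$ and the following holds. For every $g\in\R^k$, at least one of the sets
\[
E_j(g):=\widehat E(s_j(g),g)\,,\qquad\text{with }g\in V_j\,,
\]
minimizes $\F_g$.
\end{theorem}

\begin{proof}
Fix a pattern. The marked points are affine functions of $s$, so the only terms of \eqref{eq:G} that are not polynomial are those containing $W$. Since $a\neq b$ on $U$ and
\[
\partial_dW(\kappa,d)=(1-\kappa^2d^2/4)_+^{1/2}\,,
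\]
the function $G(\cdot,g)$ is of class $C^1$ on $U$, and $\nabla_sG$ is a semialgebraic function of $(s,g)$. Let $\mathcal Z$ be the set of all $(s,g)\in\A$ such that, for every $\e>0$,
\[
\nabla_sG(s,g)\cdot(s'-s)\geq-\e|s'-s|
\]
whenever $(s',g)\in\A$ and $s'$ is sufficiently close to $s$. This set is semialgebraic, and it contains all the pairs that correspond to minimizers of $\F_g$.

Decompose $\mathcal Z$ into cylindrical semialgebraic cells $\mathcal C$, taking the coordinates of $g$ first. We claim that $G(\cdot,g)$ is constant on each fiber $\mathcal C_g:=\{s:(s,g)\in\mathcal C\}$. This fiber is connected and semialgebraic, so any two of its points are joined in it by a continuous path $s(\cdot)$ that is $C^1$ outside a finite set. At every other interior time, the definition of $\mathcal Z$, applied to both directions along the path, gives $\nabla_sG\cdot\dot s=0$. This proves the claim.

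Hence, if one point of $\mathcal C_g$ corresponds to a minimizer, all of them do. For each pattern and each cell $\mathcal C\subset\mathcal Z$, let $V_j$ be the projection of $\mathcal C$ on $\R^k$, and let $s_j$ be a semialgebraic map with $s_j(g)\in\mathcal C_g$. Such a map is obtained one coordinate at a time, by following the graphs and taking the midpoints of the bands.
\end{proof}

\begin{corollary}\label{cor:alg}
Let $p\geq1$ be rational. For every $f\in\R^k$ and every $\lambda>0$, the function $u^\lambda$ is semialgebraic. In particular, there is a nonzero real polynomial $Q$ such that $Q(x_1,x_2,u^\lambda(x))=0$ for all $x\in\Om$.
\end{corollary}

\begin{proof}
If $p=1$, then \eqref{eq:u} involves only finitely many sets, which are semialgebraic by Proposition \ref{prop:red}. Let $p>1$, and let $T_j$ be the set of all $t$ such that $g^t\in V_j$ and $E_j(g^t)$ minimizes $\F_{g^t}$. These sets cover $\R$. Each of them is definable, hence a finite union of points and intervals, and hence semialgebraic. By \eqref{eq:sandwich},
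\[
u^\lambda(x)=\sup\{\,t\,:\,t\in T_j\text{ and }x\in E_j(g^t)\text{ for some }j\,\}\,.
\]
Since $p$ is rational, $t\mapsto g^t$ is semialgebraic, and so is the right hand side.
\end{proof}

It remains to select the right formula from the list. This requires comparing transcendental numbers, which may be equal.

\begin{theorem}\label{thm:algo}
There is an algorithm that takes as input a polygonal partition whose vertices have algebraic coordinates, a rational $p\geq1$, and real algebraic numbers $\lambda>0$, $f_1,\dots,f_k$ and $t$. It stops after finitely many steps and returns the set $\{u^\lambda>t\}$, up to a null set, described by polynomial inequalities with algebraic coefficients. For $p=1$ it returns the whole solution.
\end{theorem}

\begin{proof}
If $p>1$, the required set is $E^-(g^t)$, and $g^t$ has algebraic entries. If $p=1$, then $u^\lambda$ is determined by the finitely many sets $E^-(g^t)$, $t\in\R$, and $g^t\in\{0,\pm\lambda\}^k$. So it suffices to compute $E^-(g)$ for a vector $g$ with algebraic entries.

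\emph{Step 1: the candidates.} Compute $N$ as in Remark \ref{rem:N} and list the patterns. The formulas that define $\A$ and $\mathcal Z$ have algebraic coefficients, so we can compute the cells $\mathcal C$ of the proof of Theorem \ref{thm:list}. This step depends only on the partition.

\emph{Step 2: their energies.} In each nonempty fiber $\mathcal C_g$ compute a point $s$ with algebraic coordinates. By \eqref{eq:G} and \eqref{eq:W}, the difference between the energies of two such points has the form
\[
\Lambda=\beta_0+\sum_l\beta_l\arcsin y_l=\beta_0-i\sum_l\beta_l\log\Bigl(\sqrt{1-y_l^2}+iy_l\Bigr)\,,
\]
with algebraic $\beta_l$ and algebraic $y_l\in(0,1]$. Compute the constant $c$ of Theorem \ref{thm:baker}, and then $\Lambda$ with an error less than $c/3$. This decides whether $\Lambda$ is negative, zero or positive. We thus find all the fibers $\mathcal C_g$ on which $G(\cdot,g)$ equals $\min\F_g$.

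\emph{Step 3: the smallest minimizer.} The minimizers of $\F_g$ are exactly the sets $\widehat E(s,g)$ with $s$ in one of these fibers. Their intersection is $E^-(g)$, and it is computed by quantifier elimination.
\end{proof}

\medskip
\noindent\textbf{Example.} We illustrate the results on the smallest checkerboard. Let $\Om=(-1,1)^2$, $f=\sgn(x_1x_2)$ and $p=2$. By uniqueness $u^\lambda$ is odd in each variable. In the pixel $(0,1)^2$ it therefore agrees with the solution on $\R^2$ for the characteristic function of $(0,2)^2$, which is known \cite{AltCasCha}.

For $t\in(0,1)$ let $\kappa:=2\lambda(1-t)$. Only two candidates are ever needed. One is the empty set. The other, defined for $\kappa\geq1$, consists of the two pixels where $f=1$, with their corners at the origin rounded by arcs of radius $1/\kappa$. Its energy is
\[
2\Bigl(2-\kappa-\frac{1-\pi/4}{\kappa}\Bigr)\,,
\]
which is negative exactly for $\kappa>1+\sqrt\pi/2$. Hence, in $(0,1)^2$,
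\[
u^\lambda(x)=\Bigl(1-\frac1{2\lambda}\max\Bigl\{1+\frac{\sqrt\pi}2\,,\ \frac1{x_1+x_2+\sqrt{2x_1x_2}}\Bigr\}\Bigr)_+\,.
\]
The solution vanishes for $\lambda\leq1/2+\sqrt\pi/4$, and it has five flat zones for all larger $\lambda$. The curved part of the graph comes from the algebraic formula for the second candidate. The transcendental constant comes from the comparison of the two energies, and it fixes the heights of the four outer flat zones.

\begin{remark}
Some questions remain open. We have no explicit bound for the constant $M$ of Theorem \ref{thm:main}, and we do not know whether it grows polynomially with the number of pixels. The algorithm of Theorem \ref{thm:algo} is finite, but it is not meant to be efficient. Finally, the absence of cusps is used in Lemma \ref{lem:vertex} and in the choice of $\alpha$, and we do not know whether it is necessary.
\end{remark}

\begin{thebibliography}{99}

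\bibitem{All} W.~K. Allard, \emph{Total variation regularization for image denoising. I. Geometric theory}, SIAM J. Math. Anal. 39 (2007), 1150--1190; \emph{II. Examples}, SIAM J. Imaging Sci. 1 (2008), 400--417; \emph{III. Examples}, ibid. 2 (2009), 532--568.

\bibitem{AltCasCha} F.~Alter, V.~Caselles and A.~Chambolle, \emph{Evolution of characteristic functions of convex sets in the plane by the minimizing total variation flow}, Interfaces Free Bound. 7 (2005), 29--53.

\bibitem{Bak} A.~Baker, \emph{Transcendental Number Theory}, Cambridge University Press, 1975.

\bibitem{BasPolRoy} S.~Basu, R.~Pollack and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed., Springer, 2006.

\bibitem{BelCasNov} G.~Bellettini, V.~Caselles and M.~Novaga, \emph{The total variation flow in $\R^N$}, J. Differential Equations 184 (2002), 475--525.

\bibitem{CasChaNov} V.~Caselles, A.~Chambolle and M.~Novaga, \emph{The discontinuity set of solutions of the TV denoising problem and some extensions}, Multiscale Model. Simul. 6 (2007), 879--894.

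\bibitem{CasNovPos} V.~Caselles, M.~Novaga and C.~P\"oschl, \emph{TV denoising of two balls in the plane}, arXiv:1605.00247.

\bibitem{Cha} A.~Chambolle, \emph{Total variation minimization and a class of binary MRF models}, in EMMCVPR 2005, Lecture Notes in Comput. Sci. 3757, Springer, 2005, 136--152.

\bibitem{ChaDuvPeyPoo} A.~Chambolle, V.~Duval, G.~Peyr\'e and C.~Poon, \emph{Geometric properties of solutions to the total variation denoising problem}, Inverse Problems 33 (2017), 015002.

\bibitem{ChaEse} T.~F. Chan and S.~Esedo\=glu, \emph{Aspects of total variation regularized $L^1$ function approximation}, SIAM J. Appl. Math. 65 (2005), 1817--1837.

\bibitem{ChaYap} E.-C. Chang, S.~W. Choi, D.~Y. Kwon, H.~Park and C.~K. Yap, \emph{Shortest path amidst disc obstacles is computable}, Internat. J. Comput. Geom. Appl. 16 (2006), 567--590.

\bibitem{Cri} R.~Cristoferi, \emph{Exact solutions for the denoising problem of piecewise constant images in dimension one}, arXiv:1612.05508; revised version in J. Appl. Anal., doi:10.1515/jaa-2020-2031.

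\bibitem{Dri} L.~van den Dries, \emph{Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.

\bibitem{DriMil} L.~van den Dries and C.~Miller, \emph{On the real exponential field with restricted analytic functions}, Israel J. Math. 85 (1994), 19--56.

\bibitem{DuvAujGou} V.~Duval, J.-F. Aujol and Y.~Gousseau, \emph{The TVL1 model: a geometric point of view}, Multiscale Model. Simul. 8 (2009), 154--189.

\bibitem{GriNarPan} R.~Grimaldi, S.~Nardulli and P.~Pansu, \emph{Semianalyticity of isoperimetric profiles}, Differential Geom. Appl. 27 (2009), 393--398.

\bibitem{Jal} K.~Jalalzai, \emph{Some remarks on the staircasing phenomenon in total variation-based image denoising}, J. Math. Imaging Vision 54 (2016), 256--268.

\bibitem{LasMolMuc} M.~{\L}asica, S.~Moll and P.~B. Mucha, \emph{Total variation denoising in $l^1$ anisotropy}, SIAM J. Imaging Sci. 10 (2017), 1691--1723.

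\bibitem{LeoSar} G.~P. Leonardi and G.~Saracco, \emph{Minimizers of the prescribed curvature functional in a Jordan domain with no necks}, ESAIM Control Optim. Calc. Var. 26 (2020), Paper No. 76; arXiv:1912.09462.

\bibitem{Mag} F.~Maggi, \emph{Sets of Finite Perimeter and Geometric Variational Problems}, Cambridge University Press, 2012.

\bibitem{ROF} L.~I. Rudin, S.~Osher and E.~Fatemi, \emph{Nonlinear total variation based noise removal algorithms}, Phys. D 60 (1992), 259--268.

\bibitem{StrCha} D.~Strong and T.~Chan, \emph{Edge-preserving and scale-dependent properties of total variation regularization}, Inverse Problems 19 (2003), S165--S187.

\end{thebibliography}

\end{document}
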